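# Estimating the transformation that makes regression errors independent of a discrete covariate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $\Lambda(Y)=m(X)+\varepsilon$, with $\varepsilon$ independent of $X$, where the increasing transformation $\Lambda$, the function $m$ and the error distribution $F$ are all unknown. The available root-$n$ estimators of $\Lambda$ and $F$ require a continuous covariate. We let $X$ take finitely many values, and assume that the error density is positive and locally has at least two Sobolev derivatives. For every nonconstant $m$ we determine the minimax rate for estimating $\Lambda$ and $F$ at the least favorable point of a compact interval. The rate depends on how well the ratios of the covariate effects are approximated by rationals, and it is attained by a rank estimator that does not know $m$. With three covariate values the root-$n$ rate is never attainable. With four or more it is attained for Lebesgue almost every $m$, and the estimators then converge weakly to Gaussian processes.

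*AMS subject classifications.* Primary: 62G08, 62G20; secondary: 62C20, 62G30, 11K60.

*Key words and phrases.* Diophantine approximation, error distribution, minimax rate, transformation model, weak convergence.

## 1 Introduction

Whether regression errors are independent of the covariate depends on the scale on which the response is measured. Einmahl and Van Keilegom (2003) constructed tests of this independence and applied them to household budgets. They rejected it for the food share, but not for log food expenditure. Their covariate is log total expenditure, so the second response has the same errors as the logarithm of the first. This raises the question of how accurately the right scale can be learned from the data.

We therefore observe $n$ independent copies of a pair $(X,Y)$ satisfying
$$\Lambda(Y)=m(X)+\varepsilon,\qquad \varepsilon\text{ independent of }X, \tag{1.1}$$
where $\Lambda$ is increasing, and $\Lambda$, $m$ and the distribution function (df) $F$ of $\varepsilon$ are unknown.

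Parametric transformations are treated in Box and Cox (1964) and Linton et al. (2008). For nonparametric $\Lambda$, root-$n$ estimators were obtained by Horowitz (1996), Ye and Duan (1997) and Chen (2002) when $m$ is linear, and by Chiappori et al. (2015) and Colling and Van Keilegom (2019) when it is not. All these nonparametric results require a continuously distributed covariate. They exclude the one-way layout, factorial experiments and regressions on dummy variables.

Here $X$ takes the values $0,1,\dots,p$, with fixed probabilities $\lambda_j>0$. Write $m_j=m(j)$. If $m$ is not constant, relabeling the levels and changing $\Lambda$ affinely gives
$$m_0=0,\qquad m_1=1,\qquad F(0)=\tfrac12 . \tag{1.2}$$
Put $e(x)=\exp(2\pi i x)$ and
$$d_k(m)^2=\sum_{j=2}^p|e(km_j)-1|^2 .$$
We prove that, if $F$ has a positive density and local Sobolev smoothness $s$, an integer that is at least 3, then the minimax rate for $F$ and $\Lambda$ at the least favorable point of a compact interval is $\rho_n(m)$, where
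$$\rho_n(m)^2=\sum_{k=1}^\infty w_k,\qquad w_k=\frac1{nk^2d_k(m)^2+k^{2s}} . \tag{1.3}$$
The upper and lower bounds agree up to constants, uniformly over bounded sets of $m$. In particular, the rate is $n^{-1/2}$ if and only if
$$S(m):=\sum_{k=1}^\infty\frac1{k^2d_k(m)^2}<\infty . \tag{1.4}$$
This condition always fails with three levels, and holds for almost every $m$ with four. So a continuous covariate is not needed for root-$n$ estimation of the two unknown functions.

The connection between identification from finitely many curves and the groups they generate is not new. See Levine (1970) and, for discrete instruments, D'Haultfœuille and Février (2015). Rates governed by Diophantine approximation were found by Johnstone and Raimondo (2004) in boxcar deconvolution; see De Canditiis and Pensky (2006) for several channels. Those problems are linear, with a known operator. Model (1.1) linearizes to such a problem, but the boxcar widths are unknown, and so is the coordinate in which the operator is a convolution. We handle this by one step of the Newton method used for circle maps by Arnold (1961) and Moser (1990). To our knowledge, rates for $\Lambda$ and $F$ with a finitely supported covariate have not appeared in the literature.

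Section 2 contains the estimators, their risk bound and their limit distribution. Section 3 gives the matching lower bound, and Section 4 evaluates the rate. Three lemmas are proved in the Appendix.

## 2 The Upper Bound

Fix integers $s\ge3$ and $A\ge2$, and set $D=[-2A,2A]$. If $F$ has a positive density $f$ on $[-5A,5A]$, let $J(F)$ be the norm of $\log f$ in the Sobolev space $H^{s-1}[-5A,5A]$. Let $\Theta$ be the set of all $\theta=(\Lambda,F,m)$ such that

- $\Lambda$ is an increasing homeomorphism of $\mathbb R$;
- $F$ is continuous and strictly increasing on $\mathbb R$, and $J(F)<\infty$;
- (1.2) holds and $\max_j|m_j|\le A$.

Write $\Theta_L$ for the subset on which $J(F)\le L$. No smoothness of $\Lambda$ and no moments of $\varepsilon$ are assumed. The df of $Y$ given $X=j$ is $F_j(y)=F(\Lambda(y)-m_j)$.

Split the sample into halves. Let $\tilde F_j$ and $\hat F_j$ be the empirical df's of the responses at level $j$ in the first and the second half, respectively. Any estimator that is left undefined below is set equal to zero.

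**The pilot.** Choose $(\Gamma,G,a)\in\Theta$ for which
$$\sqrt n\,\max_j\sup_y|\tilde F_j(y)-G(\Gamma(y)-a_j)|+J(G) \tag{2.1}$$
is within 1 of its infimum. Since $\Gamma$ ranges over all increasing homeomorphisms, $(G,a)$ can be chosen as a function of the ranks and the levels. It is then measurable. Let $g=G'$, and define
$$h=F^{-1}\circ G,\qquad \delta(z)=h(z)-z,$$
$$r_j(z)=h(z+a_j)-h(z)-m_j=\delta(z+a_j)-\delta(z)+a_j-m_j,\qquad j=1,\dots,p .$$
The function $\delta$ is the error of the pilot, and $\delta(0)=0$. The $r_j$ can be estimated from the second half by
$$\hat r_j(z)=\frac{\hat F_j\big(\hat F_0^{-1}(G(z+a_j))\big)-G(z)}{g(z)},\qquad z\in D. \tag{2.2}$$

**Recovering $\delta$ from its differences.** Fix a smooth $\varphi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Put $\chi_t(z)=\varphi(z)-\varphi(z-t)$, so that $\sum_{l\in\mathbb Z}\chi_1(z+l)=1$. The function
$$\delta^\circ(z)=\sum_{l\in\mathbb Z}\chi_1(z+l)\delta(z+l)$$
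has period 1 and Fourier coefficients $c_k=\int\chi_1(z)\delta(z)e(-kz)\,dz$. Summation by parts gives, with $r=(r_1,\dots,r_p)$,
$$\delta(z)-\delta^\circ(z)=\sum_{l\in\mathbb Z}\big[\varphi(z+l)-I(l\ge0)\big]r_1(z+l)=:T_0r(z). \tag{2.3}$$
For $z\in D$, all nonzero terms have $z+l\in D$. Next, define
$$b_{jk}(r)=\int\big[\chi_1(z)r_j(z)-e(ka_j)\chi_{a_j}(z)r_1(z)\big]e(-kz)\,dz .$$
Change variables and use $\chi_1(z-t)-\chi_1(z)=\chi_t(z-1)-\chi_t(z)$ and $\int\chi_1(z)e(-kz)dz=I(k=0)$. This yields
$$b_{jk}(r)=(e(ka_j)-1)\,c_k+(a_j-m_j)\,I(k=0). \tag{2.4}$$
Hence, whenever $d_k(a)>0$, we have $c_k=c_k(r)$, where
$$c_k(\psi)=d_k(a)^{-2}\sum_{j=2}^p(e(-ka_j)-1)\,b_{jk}(\psi)$$
for any vector $\psi=(\psi_1,\dots,\psi_p)$ of bounded measurable functions on $D$.

We use only the frequencies in
$$K=\{k\in\mathbb Z\setminus\{0\}:\ nk^2d_k(a)^2\ge k^{2s}\},$$
and set
$$T\psi(z)=T_0\psi(z)+\sum_{k\in K}c_k(\psi)e(kz),\qquad \hat\delta(z)=T\hat r(z)-T\hat r(0).$$
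With $\tilde\Lambda=G^{-1}\circ\tilde F_0$, the estimators are
$$\hat F(z)=G(z)-g(z)\hat\delta(z),\qquad \hat\Lambda(y)=\tilde\Lambda(y)+\hat\delta(\tilde\Lambda(y)). \tag{2.5}$$
They use $s$ and $A$, but not $m$ or $L$.

**Theorem 2.1** *For all $L,\eta>0$ there are constants $C$ and $n_0$ such that, for all $n\ge n_0$, all $\theta\in\Theta_L$, and all $z,y$ with $|z|\le A$ and $|\Lambda(y)|\le A$,*
$$P_\theta\Big(|\hat F(z)-F(z)|+|\hat\Lambda(y)-\Lambda(y)|>C\rho_n(m)\Big)\le\eta .$$

To describe the limit distribution, let $B_0,\dots,B_p$ be independent Brownian bridges, and put
$$V_j(z)=\sqrt{2/\lambda_j}\,\frac{B_j(F(z))}{f(z)},\qquad U_j(z)=V_j(z)-V_0(z+m_j).$$
Let $V^*$ be a copy of $V_0$ that is independent of these processes. Let $T_\infty$ be the operator $T$ with $a=m$ and $K=\mathbb Z\setminus\{0\}$, and define
$$Z(z)=T_\infty U(z)-T_\infty U(0),$$
where the two series are subtracted term by term.

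**Theorem 2.2** *Let $\theta\in\Theta$ and $S(m)<\infty$. Then the series for $Z(z)$ converges in mean square, $Z$ is a centered Gaussian process, and*
$$\sqrt n\big(\hat F(z)-F(z),\ \hat\Lambda(y)-\Lambda(y)\big)\xrightarrow{d}\big(-f(z)Z(z),\ Z(\Lambda(y))+V^*(\Lambda(y))\big)$$
*in the sense of finite dimensional distributions on $\{|z|\le A,\ |\Lambda(y)|\le A\}$. If moreover*
$$\sum_{k\ge1}k^{-5/4}d_k(m)^{-2}<\infty, \tag{2.6}$$
*then weak convergence holds in the supremum norm on this set.*

**Remark 2.1** Up to discretization, the numerator in (2.2) is the difference between the residual empirical df's at levels $j$ and 0 on the pilot scale. For a discrete covariate, these differences make up the residual independence process of Einmahl and Van Keilegom (2003). The correction $\hat\delta$ is a deconvolution of that process.

**Proof of Theorem 2.1** Write $\rho=\rho_n(m)$ and $w_{-k}=w_k$. Note that $(4pn+1)^{-1}\le\rho^2\le2$.

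Let $\Omega_1$ be the event that each level $j$ occurs at least $n\lambda_j/4$ times in each half, and that
$$\sqrt n\max_j\sup_y|\tilde F_j(y)-F_j(y)|\le M.$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, we can fix $M$ such that $P(\Omega_1)\ge1-\eta/3$ for large $n$. Here and in the Appendix, the constants $C$, the $O$-terms and the meaning of "large $n$" depend only on $L,\eta,s,A,\varphi$ and $(\lambda_j)_{j\le p}$.

Let $H_j$ be the empirical df of the errors at level $j$ in the second half. Put $\beta_j=H_j-F$, $x_j(z)=h(z+a_j)$ and
$$E_j(z)=\frac1{g(z)}\Big[\beta_j(x_j(z)-m_j)-\frac{f(x_j(z)-m_j)}{f(x_j(z))}\,\beta_0(x_j(z))\Big]. \tag{2.7}$$
Lemma A.2 provides an event $\Omega_2\subset\Omega_1$, of probability at least $1-2\eta/3$, on which
$$E_j=O(n^{-1/2}),\qquad \hat r_j=r_j+E_j+O(n^{-1/2}\rho^{3/7})$$
uniformly on $D$. By (2.3), (2.4) and $\delta(0)=0$,
$$\delta(z)=Tr(z)-Tr(0)+R(z),\qquad R(z)=\sum_{k\notin K}c_k(e(kz)-1).$$
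Since $\frac35+\frac37=\frac{36}{35}$, Lemma A.1(iv) now gives, on $\Omega_2$ and uniformly on $D$,
$$\hat\delta(z)-\delta(z)=TE(z)-TE(0)-R(z)+O(\rho^{36/35}). \tag{2.8}$$

We bound the terms in turn. Lemma A.1(i) gives $\sum k^{2s}|c_k|^2\le C$. Lemma A.1(ii) gives $k^{-2s}\le Cw_k$ for nonzero $k\notin K$. By the Cauchy–Schwarz inequality,
$$\sup|R|\le C\Big(\sum_{k\ge1,\,k\notin K}w_k\Big)^{1/2}\le C\rho. \tag{2.9}$$
Clearly $T_0E=O(n^{-1/2})$ on $\Omega_2$.

Let $\mathcal A$ be the $\sigma$-field generated by the first half of the sample and all the covariates. By Lemma A.3, on $\Omega_1$ the Fourier part of $TE(z)-TE(0)$ has fourth moment at most $C\rho^4$, given $\mathcal A$. Markov's inequality therefore bounds it by a multiple of $\rho$, with conditional probability at least $1-\eta/6$, at any $\mathcal A$-measurable point of $D$.

It remains to pass to $\hat F$ and $\hat\Lambda$. We have $F(z)=F(h(z)-\delta(z))$ and $g=(f\circ h)(1+\delta')$. So Taylor's formula and Lemma A.1(iii) give $F=G-g\delta+O(\rho^{36/35})$ on $D$. Also $h\circ\tilde\Lambda=F^{-1}\circ\tilde F_0$. Therefore
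$$\hat F(z)-F(z)=-g(z)(\hat\delta-\delta)(z)+O(\rho^{36/35}), \tag{2.10}$$
$$\hat\Lambda(y)-\Lambda(y)=(\hat\delta-\delta)(\tilde\Lambda(y))+\big[F^{-1}(\tilde F_0(y))-F^{-1}(F_0(y))\big]. \tag{2.11}$$
On $\Omega_1$ the term in square brackets is $O(n^{-1/2})$, and $\tilde\Lambda(y)$ is an $\mathcal A$-measurable point of $D$. Apply the bounds above at $z$ and at $\tilde\Lambda(y)$. □

**Proof of Theorem 2.2** Now $n\rho^2\le S(m)$, so $\sqrt n\rho^{36/35}\to0$. All $d_k(m)$, $k\ne0$, are positive, and $a\to m$ in probability. So each fixed $k\ne0$ belongs to $K$ with probability tending to 1. Since $nw_k\le k^{-2}d_k(m)^{-2}$, (2.9) gives $\sqrt n\sup|R|\to0$ in probability. In (2.8) only the linear term is left.

By Lemma A.1, $x_j(z)\to z+m_j$ and $g\to f$ in probability, uniformly on $D$. Donsker's theorem then shows that $\sqrt nE$ converges weakly to $U$. Jointly, $\sqrt n$ times the bracket in (2.11) converges to $V^*\circ\Lambda$.

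Truncate the sum in $T$ to $|k|\le N$. By the continuous mapping theorem, the truncated version of $\sqrt n(TE-TE(0))$ converges weakly, in the supremum norm, to the corresponding truncation of $Z$. The latter has continuous paths. By Lemma A.3, on $\Omega_1$ the omitted part has, at any $\mathcal A$-measurable point, a conditional fourth moment of at most
$$C\Big(\sum_{k>N}k^{-2}d_k(m)^{-2}\Big)^2 .$$
This tends to zero as $N\to\infty$, uniformly in $n$. By Fatou's lemma the same bound holds for the sums over $N<|k|\le N'$ in $Z(z)$, so that series converges in mean square.

Since $\eta$ is arbitrary and $\tilde\Lambda\to\Lambda$ uniformly in probability, convergence of the finite dimensional distributions follows from (2.10), (2.11) and Theorem 4.2 of Billingsley (1968).

Finally, assume (2.6). As $|e(kz)-e(kz')|^2\le C|k|^{3/4}|z-z'|^{3/4}$, Lemma A.3 bounds the conditional fourth moments of the increments of the Fourier part of $\sqrt nTE$ by $C|z-z'|^{3/2}$. Kolmogorov's criterion gives tightness of this part in $C(D)$. The part $\sqrt nT_0E$ has already been dealt with. □

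## 3 The Lower Bound

The obstruction is a periodic distortion of the scale. If it has period 1, it cannot be seen by comparing levels 0 and 1. Its $k$th harmonic can be seen at the other levels only to the extent $d_k(m)$.

Let $F_*$ be a df with median zero and a positive, infinitely differentiable density $f_*$ such that
$$\sum_{l\in\mathbb Z}\ \sup_{[l,l+1]}\big(f_*+(f_*')^2/f_*\big)<\infty. \tag{3.1}$$
The normal and logistic laws are examples. Define
$$\rho_n(m,z)^2=\sum_{k\ge1}w_k|e(kz)-1|^2 .$$

**Theorem 3.1** *Let $L>J(F_*)$. There is a $c>0$ with the following property. For every $n$, every $m$ allowed in $\Theta$ and every $z\in[0,1]$, there exist $\theta_0,\theta_1\in\Theta_L$, both with regression function $m$, such that every estimator $\hat t$ satisfies*
$$\max_{\theta\in\{\theta_0,\theta_1\}}P_\theta\big(|\hat t-F(z)|\ge c\rho_n(m,z)\big)\ge\tfrac14 .$$
*The same holds with $\Lambda(z)$ in place of $F(z)$.*

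**Remark 3.1** We have $\int_0^1\rho_n(m,z)^2dz=2\rho_n(m)^2$. So at some $z$ the bound has the order of $\rho_n(m)$, and Theorem 2.1 cannot be improved. This remains so when $m$ is known. The two transformations used in the proof also have local Sobolev smoothness $s$.

**Proof of Theorem 3.1** We may assume that $\rho_n(m,z)>0$. For a small constant $\kappa>0$, put
$$u(x)=\frac{\kappa}{\rho_n(m,z)}\sum_{k\ge1}w_k\,\mathrm{Re}\big[(e(kx)-1)(e(-kz)-1)\big].$$
This function has period 1, $u(0)=0$ and $u(z)=\kappa\rho_n(m,z)$. Its Fourier coefficients $u_k$ satisfy
$$\sum_{k\ge1}\big(nk^2d_k(m)^2+k^{2s}\big)|u_k|^2=\kappa^2/4 . \tag{3.2}$$
Hence $\|u\|_{H^s[0,1]}\le C\kappa$. Let $v(x)=x+u(x)$, and take
$$\theta_0=(\mathrm{id},F_*,m),\qquad\theta_1=(v^{-1},F_*\circ v,m).$$
For $\kappa$ small enough, independently of $n,m,z$, we have $|u|\le\frac12$, $|u'|\le\frac12$ and $J(F_*\circ v)\le L$. Both parameters then belong to $\Theta_L$. Their values of $F(z)$ differ by at least a constant times $u(z)$, and so do their values of $\Lambda(z)$.

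Given $X=j$, make the one-to-one substitution $y=v(x+m_j)$. The df of the response becomes $F_*(v(x))$ under $\theta_1$, and $F_*(v(x)+\Delta_j(x))$ under $\theta_0$, where
$$\Delta_j(x)=u(x+m_j)-u(x).$$
For $0\le t\le1$, put $v_t=v+t\Delta_j$ and $f_t=(f_*\circ v_t)v_t'$. Then $|v_t(x)-x|\le\frac12$ and $\frac12\le v_t'\le\frac32$. By (3.1) and the periodicity of $\Delta_j$,
$$\int\big(\partial_t\sqrt{f_t}\big)^2
\le C\int\Big(f_*+\frac{(f_*')^2}{f_*}\Big)(v_t(x))\,\big(\Delta_j^2+(\Delta_j')^2\big)(x)\,dx
\le C\int_0^1\big(\Delta_j^2+(\Delta_j')^2\big).$$
By Parseval's identity and (3.2), the right hand side is at most
$$C\sum_{k\ge1}k^2d_k(m)^2|u_k|^2\le C\kappa^2/n.$$
Integration over $t$ bounds the squared Hellinger distance for one observation by $C\kappa^2/n$. For small $\kappa$, the two laws of the sample are therefore within total variation distance $\frac12$. Le Cam's two-point argument completes the proof. □

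## 4 The Number of Levels

Throughout this section $L>J(F_*)$. Call $F(z)$ or $\Lambda(z)$ *root-$n$ estimable at $m$* if some estimator has error $O_P(n^{-1/2})$, uniformly over the $\theta\in\Theta_L$ with this $m$. For $\Lambda(z)$ we restrict to $|\Lambda(z)|\le A$.

**Theorem 4.1** *If $S(m)<\infty$, then $F(z)$ and $\Lambda(z)$ are root-$n$ estimable at $m$ for every $|z|\le A$. If $S(m)=\infty$, then for almost every $z\in[0,1]$ neither is. Furthermore:*

*(i) $\rho_n(m)\to0$ if and only if some $m_j$ is irrational.*

*(ii) With three levels, $S(m)=\infty$ for every $m$. If $m_2$ is irrational with bounded partial quotients, then $\rho_n(m)\asymp(\log n/n)^{1/2}$. For almost every $m_2$,*
$$\rho_n(m)=n^{-1/2}(\log n)^{1+o(1)}.$$

*(iii) With four or more levels, (2.6) holds for almost every $(m_2,\dots,m_p)$, and hence so does $S(m)<\infty$.*

**Proof** The first assertion follows from Theorem 2.1, because $n\rho_n(m)^2\le S(m)$.

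For irrational $z$, monotone convergence gives
$$n\rho_n(m,z)^2\ \uparrow\ \sum_{k\ge1}\frac{|e(kz)-1|^2}{k^2d_k(m)^2}.$$
Suppose that the limit is finite on a set of positive measure in $[0,1]$. It is then bounded on some such set $Q$. The integrals $\int_Q|e(kz)-1|^2dz$ are positive and tend to $2|Q|$, so they are bounded away from zero. Integrating over $Q$ gives $S(m)<\infty$. Together with Theorem 3.1, this proves the second assertion.

(i) By dominated convergence, $\rho_n(m)^2$ tends to the sum of $k^{-2s}$ over those $k\ge1$ with $d_k(m)=0$.

(ii) Here $d_k(m)\asymp\|km_2\|$, the distance from $km_2$ to the nearest integer. If $m_2$ is rational, then $S(m)=\infty$. Otherwise, let $\alpha_1,\alpha_2,\dots$ be its partial quotients and $q_0=1,q_1,\dots$ the denominators of its convergents. We use the classical inequalities (Khinchin (1964))
$$\alpha_l\le\frac{q_l}{q_{l-1}}\le2\alpha_l,\qquad \|q_{l-1}m_2\|\le\frac1{q_l},\qquad \|km_2\|\ge\frac1{2q_l}\quad(1\le k<q_l).$$

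The last one shows that the points $km_2$, $0\le k<q_l$, are $1/(2q_l)$-separated modulo 1. Therefore
$$\sum_{q_{l-1}\le k<q_l}\frac1{k^2d_k(m)^2}\le\frac{C}{q_{l-1}^2}\sum_{i\ge1}\frac{q_l^2}{i^2}\le C\alpha_l^2 .$$
The indices $k>n$ contribute at most 1 to $n\rho_n(m)^2$.

In the other direction, let $k=q_{l-1}$ and suppose that $q_l^{2s}\le n$. Then $kd_k(m)\le2\pi/\alpha_l$ and $k^{2s}\le n/\alpha_l^2$, so that $nw_k\ge\alpha_l^2/C$. We have shown
$$\frac1C\sum_{l:\ q_l\le n^{1/(2s)}}\alpha_l^2\ \le\ n\rho_n(m)^2\ \le\ C\sum_{l:\ q_{l-1}\le n}\alpha_l^2 . \tag{4.1}$$
The left side diverges, so $S(m)=\infty$. If the $\alpha_l$ are bounded, then $\log q_l\asymp l$ for large $l$, and both sides have order $\log n$.

For almost every $m_2$, the sequence $l^{-1}\log q_l$ has a finite positive limit, and $\sum_{l\le N}\alpha_l^\gamma=O(N)$ for each $0<\gamma<1$. Both facts follow from the ergodic theorem for the Gauss map. In addition, by Philipp (1976),
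$$\liminf_{N\to\infty}N^{-1}(\log\log N)\max_{l\le N}\alpha_l=1/\log2$$
almost everywhere. Since $\max\alpha_l^2\le\sum\alpha_l^2\le(\sum\alpha_l^\gamma)^{2/\gamma}$, it follows that $\sum_{l\le N}\alpha_l^2=N^{2+o(1)}$. Insert this in (4.1).

(iii) Let $(m_2,m_3)$ be uniform on the unit square, and put
$$\sigma_k=|e(km_2)-1|^2+|e(km_3)-1|^2\le d_k(m)^2 .$$
The expectation of $\sigma_k^{-9/10}$ does not depend on $k$. It is finite because $|x|^{-9/5}$ is locally integrable in the plane. Hence $\sum_k(k^{-5/4}/\sigma_k)^{9/10}$ has finite expectation, and is finite almost everywhere. This implies (2.6). □

**Remark 4.1** Let $X\in\{0,1\}^q$, with all cells of positive probability, and let $m(x)=\sum_i\gamma_ix_i$ with $\gamma_1=1$. For $q=2$ we have $d_k(m)^2=2|e(k\gamma_2)-1|^2$, so that $S(m)=\infty$. For $q\ge3$ the proof of (iii) applies. Thus three dummy variables give root-$n$ estimation of $\Lambda$ and $F$ for almost all coefficients, whereas two never do.

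**Remark 4.2** The words "almost every" cannot be removed from (iii), however many levels there are. The function $S$ is lower semicontinuous and is infinite at rational points, so it is infinite on a dense $G_\delta$ set. Theorems 2.1 and 3.1 hold uniformly in $m$ and give the rate at and near these points as well. Theorem 2.2 concerns a fixed $m$, and we do not claim that its limiting variance is minimal.

## Appendix

We use the notation of the proof of Theorem 2.1. All statements are for large $n$.

**Lemma A.1** *On $\Omega_1$ the following hold.*

*(i) $J(G)\le C$. On $[-3A,3A]$ we have $|\delta|\le2$, $1/C\le h'\le C$ and $\|\delta\|_{H^s}\le C$. Moreover,*
$$\sup_D|r_j|+|a_j-m_j|\le Cn^{-1/2},$$
*and $\tilde\Lambda(y)\in D$ whenever $|\Lambda(y)|\le A$.*

*(ii) $w_k/C\le\big(nk^2d_k(a)^2+k^{2s}\big)^{-1}\le Cw_k$ for all $k\neq0$.*

*(iii) $\sup_D|\delta|\le C\rho^{3/5}$ and $\sup_D|\delta'|\le C\rho^{3/7}$.*

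*(iv) $\sup_D|T\psi|\le C\sqrt n\,\rho^{3/5}\max_j\sup_D|\psi_j|$ for every bounded measurable $\psi$.*

**Proof** (i) At the true parameter, (2.1) is at most $M+L$. Hence $J(G)\le M+L+1$ and, with $\tau=\Lambda\circ\Gamma^{-1}$,
$$|F(\tau(z+a_j)-m_j)-F(h(z))|\le Cn^{-1/2}\qquad\text{for all }z\in\mathbb R,\ 0\le j\le p. \tag{A.1}$$
On $[-5A,5A]$ we have $f\ge1/C$. So if one of the two arguments of $F$ in (A.1) has modulus at most $5A-1$, then the two differ by at most $Cn^{-1/2}$. Use this for level $j$ at $z$, and for level 0 at $z+a_j$. We obtain
$$|r_j(z)|\le Cn^{-1/2}\quad\text{whenever}\quad\min\big(|h(z)|,|h(z+a_j)|\big)\le5A-2-|m_j| . \tag{A.2}$$

Start from $h(0)=0$ and apply (A.2) repeatedly with $j=1$. This gives $|h(l)-l|\le Cn^{-1/2}$ for all integers $|l|\le3A$. Since $h$ is increasing, $|\delta|\le2$ on $[-3A,3A]$. Now (A.2) applies to every $j$ and every $z\in D$. Taking $k=0$ in (2.4) gives the bound on $a_j-m_j$.

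If $|\Lambda(y)|\le A$, then $h(\tilde\Lambda(y))=\Lambda(y)+O(n^{-1/2})$ lies between $h(-2A)$ and $h(2A)$. Thus $\tilde\Lambda(y)\in D$.

Finally, on $[-3A,3A]$,
$$\log h'=\log g-(\log f)\circ h .$$
The functions $\log f$ and $\log g$ are bounded in $H^{s-1}$, and hence in $C^{s-2}$. This bounds $h'$ above and below. Repeated differentiation bounds $h$ in $C^{s-1}$, and one further differentiation bounds $h^{(s)}$ in $L^2$.

(ii) By (i), $|d_k(a)-d_k(m)|\le C|k|n^{-1/2}$. Hence $\sqrt n|k|d_k(a)$ and $\sqrt n|k|d_k(m)$ differ by at most $Ck^2\le C|k|^s$.

(iii) Recall that $w_k\le k^{-6}$. Split the following sums at $k=\rho^{-2/5}$ and $k=\rho^{-2/7}$, respectively, to get
$$\sum_{k\ge1}k^2w_k\le C\rho^{6/5},\qquad\sum_{k\ge1}\min(k^4w_k,k^{-4})\le C\rho^{6/7}. \tag{A.3}$$
Bessel's inequality, applied on unit intervals, gives
$$\sum_k|b_{jk}(\psi)|^2\le C\max_l\sup_D|\psi_l|^2 . \tag{A.4}$$
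Take $\psi=r$ and use (2.4) and (i). It follows that
$$\sum_{k\ne0}\big(nd_k(a)^2+k^{2s}\big)|c_k|^2\le C .$$
By (ii), the reciprocal of the weight in this sum is at most $C\min(k^2w_k,k^{-6})$. The Cauchy–Schwarz inequality and (A.3) therefore yield
$$\sum_{k\ne0}|c_k|\le C\rho^{3/5},\qquad\sum_{k\ne0}|kc_k|\le C\rho^{3/7}.$$

By (2.3), $\delta-\delta^\circ=O(n^{-1/2})$ on $D$. The second derivative of this difference is bounded, because $s\ge3$. Comparison with a difference quotient of step $n^{-1/4}$ shows that its first derivative is $O(n^{-1/4})$. Since $\delta(0)=0$ and $n^{-1/2}\le C\rho$, both assertions follow.

(iv) For $k\in K$, part (ii) gives
$$d_k(a)^{-2}\le Cnk^2w_k . \tag{A.5}$$
Also $|c_k(\psi)|\le d_k(a)^{-1}\big(\sum_j|b_{jk}(\psi)|^2\big)^{1/2}$. The Cauchy–Schwarz inequality and (A.3)–(A.5) give the bound for the Fourier part of $T\psi$. The operator $T_0$ has bounded norm, and $1\le C\sqrt n\rho^{3/5}$. □

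**Lemma A.2** *There is an event $\Omega_2\subset\Omega_1$, with $P(\Omega_1\setminus\Omega_2)\le\eta/3$, on which*
$$\sup_D|E_j|\le Cn^{-1/2},\qquad\sup_D|\hat r_j-r_j-E_j|\le Cn^{-1/2}\rho^{3/7},\qquad j=1,\dots,p .$$

**Proof** Given the covariates, $\mathbb U_j=H_j\circ F^{-1}$ is a uniform empirical df. On $\Omega_1$ it is based on between $n\lambda_j/4$ and $n$ observations. We use three classical bounds: the Dvoretzky–Kiefer–Wolfowitz inequality, the oscillation bound and the Bahadur–Kiefer theorem (Shorack and Wellner (1986), Chapters 9, 14 and 15). They imply
$$\sup_u|\mathbb U_j(u)-u|=O_P(n^{-1/2}),$$
$$\sup_{|u-v|\le n^{-1/2}}|\mathbb U_j(u)-\mathbb U_j(v)-u+v|=O_P(n^{-3/4}\log n),$$
$$\sup_u|\mathbb U_j^{-1}(u)+\mathbb U_j(u)-2u|=O_P(n^{-3/4}\log n).$$
These statements do not involve $\theta$. Let $\Omega_2$ be the part of $\Omega_1$ on which they hold for all $j$, with a sufficiently large constant. The bound on $E_j$ is then immediate.

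Let $z\in D$ and $x=x_j(z)$. By Lemma A.1(i), both $x$ and $x-m_j$ lie in $[-4A,4A]$. Since $G(z+a_j)=F(x)$,
$$\hat F_j\big(\hat F_0^{-1}(G(z+a_j))\big)=H_j\big(H_0^{-1}(F(x))-m_j\big).$$
On $[-5A,5A]$ the density $f$ is Lipschitz and bounded below. The three bounds therefore give
$$H_0^{-1}(F(x))=x-\beta_0(x)/f(x)+O(n^{-3/4}\log n),$$
and then
$$H_j\big(H_0^{-1}(F(x))-m_j\big)=F(x-m_j)+g(z)E_j(z)+O(n^{-3/4}\log n).$$
Furthermore,
$$F(x-m_j)-G(z)=F(h(z)+r_j(z))-F(h(z))=\frac{g(z)r_j(z)}{1+\delta'(z)}+O(n^{-1}).$$
Divide by $g(z)$. The result follows from Lemma A.1(i), (iii) and $n^{-1/4}\log n\le Cn^{-3/14}\le C\rho^{3/7}$. □

**Lemma A.3** *Let $K'\subset K$ and $z,z'\in D$ be $\mathcal A$-measurable. On $\Omega_1$,*
$$\mathbb E\Big[\Big|\sum_{k\in K'}c_k(E)\big(e(kz)-e(kz')\big)\Big|^4\ \Big|\ \mathcal A\Big]\le C\Big(\sum_{k\in K'}w_k|e(kz)-e(kz')|^2\Big)^2 .$$

**Proof** We argue conditionally on $\mathcal A$ and may assume that $K'$ is nonempty. By (2.7) and the definition of $c_k(\cdot)$, the sum consists of at most $4p$ terms of the form
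$$\int_DQ'(x)W(x)\beta_l(t(x))\,dx . \tag{A.6}$$
Here $t$ is $x_j$ or $x_j-m_j$, so that $1/C\le t'\le C$ and $t(D)\subset[-4A,4A]$. The function $W$ is supported in the interior of $D$ and has $C^1$-norm at most $C$. Finally,
$$Q(x)=\sum_{k\in K'}\gamma_ke(-kx),\qquad|\gamma_k|\le\frac{|e(kz)-e(kz')|}{|k|\,d_k(a)} .$$
Let $\|Q\|$ be the norm in $L^2[0,1]$. By (A.5),
$$\|Q\|^2\le Cn\sum_{k\in K'}w_k|e(kz)-e(kz')|^2 . \tag{A.7}$$

The term (A.6) is a centered average of at least $n\lambda_l/4$ independent copies of
$$\xi=\int_DQ'(x)W(x)I(\varepsilon\le t(x))\,dx .$$
Integration by parts gives
$$|\xi|\le C|Q(t^{-1}(\varepsilon))|\,I(\varepsilon\in t(D))+C\|Q\| .$$
Since $(f\circ t)t'\le C$ on $D$, we have $\mathbb E|\xi|^2\le C\|Q\|^2$.

Every $k\in K$ satisfies $k^4\le4pn$, so $|K|\le Cn^{1/4}$. Thus $|\xi|^2\le Cn^{1/4}\|Q\|^2$, and $\mathbb E|\xi|^4\le Cn^{1/4}\|Q\|^4$. The fourth moment of (A.6) is therefore at most
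$$C\big[n^{-2}(\mathbb E|\xi|^2)^2+n^{-3}\mathbb E|\xi|^4\big]\le Cn^{-2}\|Q\|^4 .$$
Now use (A.7). □
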